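# Biclique-wise Coupled Constraints: The Convex Sets That a Distributed Projection Can Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clique-based projection of Watanabe and Sakurama replaces the projection onto a clique-wise coupled constraint set by one round of local communication. This paper determines all convex sets for which such a replacement exists. We allow any mapping, possibly discontinuous, that uses only neighboring states, never moves away from a feasible point, and reduces the distance to the set geometrically. First, we introduce biclique-wise constraints and construct a firmly nonexpansive mapping of this kind for them. Next, we prove that, on every graph, no other convex set admits one. We also characterize the sets that gradient mappings can reach. Finally, we compare speeds. On chordal graphs, cliques are sufficient, and the clique-based projection is within a polynomial of every distributed nonexpansive mapping. On a cycle of four agents, even with clique-wise polyhedral constraints, all gradient mappings can be arbitrarily slower than the new one.

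## 1. Introduction

In many networked systems, such as robot teams and sensor networks, an agent stores only its own decision and observes only its neighbors. When the decisions must satisfy a joint convex constraint, the projection onto the constraint set is generally unavailable. The agents then need a local mapping that can take its place.

Existing designs of such mappings rely on cliques. Sakurama et al. (2015) showed that the gradient of a function is distributed exactly when the function is a sum of clique terms, in parallel with the Hammersley–Clifford theorem (see Besag, 1974). Sakurama et al. (2019) and Sakurama and Sugie (2021) used this structure to study achievable formations. For optimization, Watanabe and Sakurama (2022) introduced the clique-based projection and the clique-based projected gradient descent (CPGD). Watanabe et al. (2023) modified gradient controllers to exploit directed edges, but did not characterize the reachable sets. For linear symmetric mappings, the theorem of Agler et al. (1988) says that sparse positive semidefinite matrices always split into positive semidefinite clique terms exactly on chordal graphs. To our knowledge, there is no characterization for mappings that are neither linear nor gradients.

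The gap matters because the convergence proof of the CPGD with diminishing step sizes uses only metric properties of the mapping. It is therefore natural to ask whether cliques are imposed by locality itself or only by the design. This paper answers that question with three contributions.

(i) For every graph, we characterize the convex sets that admit a distributed approximate projection (Theorem 1). The relevant subgraphs are *bicliques*: one side measures a violation and the other side corrects it. One explicit mapping covers the whole class.

(ii) We show that this class reduces to the clique-wise sets exactly on chordal graphs. For states of dimension at least two, gradient mappings cover it exactly when the graph has no induced four-cycle (Corollary 1).

(iii) We prove that no distributed nonexpansive mapping is more than polynomially faster than the clique-based projection on a chordal graph (Theorem 2). On the four-cycle, the gap is unbounded (Theorem 3).

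Section 2 fixes the notation, and Section 3 states the problem. Section 4 constructs the biclique-based projection. Section 5 gives the characterization, Section 6 compares the two projections, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

Let $\mathcal N=\{1,\dots,n\}$ and $x=[x_1^\top,\dots,x_n^\top]^\top\in\mathbb R^{nd}$. For $\mathcal A\subset\mathcal N$, the vector $x_{\mathcal A}$ collects the blocks $x_i$ with $i\in\mathcal A$. We say that $x$ is *supported on* $\mathcal A$ if all its other blocks vanish. The Euclidean projection onto a closed convex set $\mathcal Z$ is $P_{\mathcal Z}$. Closure, relative interior and affine hull are written cl, ri and aff. A mapping $S$ is *firmly nonexpansive* if
$$\|S(x)-S(y)\|^2+\|x-S(x)-y+S(y)\|^2\le\|x-y\|^2\quad\text{for all }x,y.$$

Throughout, $\mathcal D\subset\mathbb R^{nd}$ is non-empty, closed and convex, and $\mathcal L=\operatorname{span}(\mathcal D-\mathcal D)$. The tangent cone at $z\in\mathcal D$ is $\operatorname{cl}\bigcup_{k\ge1}k(\mathcal D-z)$. A unit vector $\nu\in\mathcal L$ is a *regular normal* at $z$ if this cone equals $\{v\in\mathcal L:\nu^\top v\le0\}$. For a polyhedron, these are the facet normals. Within $\operatorname{aff}\mathcal D$, the set $\mathcal D$ is defined by the inequalities $\nu^\top(x-z)\le0$ given by its regular normals (Rockafellar, 1970, Theorem 18.8).

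For $\mathcal A\subset\mathcal N$, let
$$\mathcal U_{\mathcal A}=\{P_{\mathcal L}a: a\text{ is supported on }\mathcal A\}.$$
Thus $\nu\in\mathcal U_{\mathcal A}$ means that $x_{\mathcal A}$ determines $\nu^\top x$ on $\operatorname{aff}\mathcal D$. The orthogonal complement of $\mathcal U_{\mathcal A}$ in $\mathcal L$ is $\{v\in\mathcal L:v_{\mathcal A}=0\}$. Hence, for $\nu\in\mathcal L$,
$$\nu\notin\mathcal U_{\mathcal A}\iff\text{some }v\in\mathcal L\text{ has }v_{\mathcal A}=0\text{ and }\nu^\top v=1.\tag{1}$$

### 2.2 Graph Theory

Let $G$ be an undirected graph on $\mathcal N$. The set $\mathcal N_i$ consists of $i$ and its neighbors, and $\mathcal C_1,\dots,\mathcal C_q$ are the maximal cliques.

A *biclique* is a pair $(\mathcal A,\mathcal B)$ of non-empty node sets with $\mathcal B\subset\mathcal N_i$ for all $i\in\mathcal A$. This condition is symmetric in the two sides. The sides may overlap, so $(\mathcal C_l,\mathcal C_l)$ is a biclique.

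The graph is *chordal* if it has no induced cycle of length four or more. In that case $q\le n$, and there is a *clique tree*: a tree on the maximal cliques in which the cliques containing any given node form a subtree (Gavril, 1974).

A mapping $S:\mathbb R^{nd}\to\mathbb R^{nd}$ is *distributed* if each block $S_i(x)$ depends only on $x_{\mathcal N_i}$. A matrix is *$G$-sparse* if the linear mapping it defines is distributed. Positive semidefinite matrices are understood to be symmetric.

## 3. Problem Statement

The set $\mathcal D$ is *clique-wise* if $\mathcal D=\{x:x_{\mathcal C_l}\in\mathcal D_l,\ l=1,\dots,q\}$ for closed convex sets $\mathcal D_l$. For any $\mathcal D$, we use the tightest choice $\mathcal D_l=\operatorname{cl}\{z_{\mathcal C_l}:z\in\mathcal D\}$, and we put
$$\delta(x)=\max_l\operatorname{dist}(x_{\mathcal C_l},\mathcal D_l).$$

We recall the clique-based projection $T$. Let $q_i$ be the number of maximal cliques containing $i$. Let $y^l$ be the projection of $x_{\mathcal C_l}$ onto $\mathcal D_l$ in the norm $(\sum_{i\in\mathcal C_l}\|x_i\|^2/q_i)^{1/2}$. Then $T_i(x)$ is the average of $y^l_i$ over the maximal cliques containing $i$. Jensen's inequality, the projection inequality and $q_i\le q$ give, for $z\in\mathcal D$,
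$$\|T(x)-z\|^2\le\sum_l\sum_{i\in\mathcal C_l}\frac{\|y_i^l-z_i\|^2}{q_i}\le\|x-z\|^2-\frac{\delta(x)^2}{q}.\tag{2}$$

The next definition retains the role of $T$ without prescribing its form.

**Definition 1.** A *distributed approximate projection* onto $\mathcal D$ is a distributed Borel mapping $S$ with the following properties.

- (P1) $\|S(x)-z\|\le\|x-z\|$ for all $x\in\mathbb R^{nd}$ and $z\in\mathcal D$.
- (P2) For every bounded set, there is $\rho<1$ such that $\operatorname{dist}(S(x),\mathcal D)\le\rho\operatorname{dist}(x,\mathcal D)$ on that set.

We say that $S$ is of *gradient type* if $S(x)=x-\nabla V(x)$ for a $C^1$ function $V$, not necessarily convex.

Properties (P1) and (P2) give, respectively,
$$\|x-S(x)\|\le2\operatorname{dist}(x,\mathcal D),\qquad\|x-S(x)\|\ge(1-\rho)\operatorname{dist}(x,\mathcal D).\tag{3}$$
In particular, $\operatorname{Fix}(S)=\mathcal D$. For clique-wise $\mathcal D$, the mapping $T$ satisfies Definition 1 by (2) and Lemma 1c below. It is of gradient type (Watanabe and Sakurama, 2022).

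Our problem is to find, for a given $G$, all sets $\mathcal D$ that admit a distributed approximate projection. Like $T$, the mapping uses one round of state exchange and no auxiliary variables. Some restriction of this kind is needed, since on a connected graph unlimited relaying computes $P_{\mathcal D}$ itself.

The following sets turn out to be admissible. In all examples, coordinates that are not mentioned are unconstrained.

**Example 1.** Let $G$ be the complete bipartite graph between $m\ge2$ suppliers and $m$ customers. Supplier $j$ holds row $j$ of $X\in\mathbb R^{m\times m}$, and customer $k$ holds column $k$ of $Y\in\mathbb R^{m\times m}$. For a closed convex set $\mathcal Z$ of matrices, let $\mathcal D=\{(X,Y):X=Y\in\mathcal Z\}$. One choice of $\mathcal Z$ is an upper bound on the sum $\sigma(Y)$ of all entries. Then $\mathcal D$ is not clique-wise, because an edge sees only one row and one column.

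**Example 2.** Let agents on an induced cycle of length $m\ge4$ hold scalars $u_1,\dots,u_m$, and put $u_{m+1}=-u_1$. The quadratic form
$$\cos(\pi/m)\sum_{j=1}^m u_j^2-\sum_{j=1}^m u_ju_{j+1}$$
has the eigenvalues $\cos(\pi/m)-\cos((2k+1)\pi/m)\ge0$, $k=0,\dots,m-1$. Its kernel $\mathcal D$ consists of the vectors $u_j=\alpha\cos(j\pi/m)+\beta\sin(j\pi/m)$. Two adjacent entries take arbitrary values on $\mathcal D$, so $\mathcal D$ is not clique-wise. This is a standard obstruction to clique decompositions of matrices.

## 4. Biclique-based projection

### 4.1 Operator description

**Definition 2.** The set $\mathcal D$ is *biclique-wise* if
$$\mathcal D=\{x:\ \Omega x=b,\ \ R_lx\in\mathcal Z_l\ \ (l=1,\dots,r)\},\tag{4}$$
where $\Omega$ is $G$-sparse and positive semidefinite, each $\mathcal Z_l$ is closed and convex, and the following holds for each $l$. There are a biclique $(\mathcal A_l,\mathcal B_l)$ and a matrix $M_l$ such that the rows of $M_l$ are supported on $\mathcal A_l$, the rows of $R_l$ are supported on $\mathcal B_l$, and
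$$M_lv=R_lv\quad\text{for all }v\in\ker\Omega.\tag{5}$$

In words, once the linear equations hold, each constrained quantity can be computed from either side of a biclique. Clique-wise sets are the case in which $\Omega=0$ and $M_l=R_l$ selects $x_{\mathcal C_l}$.

We make two normalizations, neither of which changes $\mathcal D$. First, we replace $\mathcal Z_l$ by $\operatorname{cl}(R_l\mathcal D)$. Second, we multiply $(\Omega,b)$ by a positive constant so that
$$\sum_l(M_l-R_l)^\top(M_l-R_l)\preceq\Omega.\tag{6}$$
This is possible by (5).

**Definition 3.** Take $\Lambda>0$ with $\Lambda\ge\|\Omega+\sum_lM_l^\top M_l\|$. The *biclique-based projection* is
$$T_{\rm b}(x)=x-\frac1{2\Lambda}\Big(\Omega x-b+\sum_lM_l^\top\big(R_lx-P_{\mathcal Z_l}(R_lx)\big)\Big).\tag{7}$$

The data in (7) are chosen at design time. In Example 1, take the quadratic form $\|X-Y\|^2$ for $\Omega$, with $Mx=X$, $Rx=Y$ and $\Lambda=3$. Here matrices of states carry the Frobenius norm. Then
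$$T_{\rm b}(X,Y)=(X,Y)-\tfrac16\big(X-P_{\mathcal Z}(Y),\ Y-X\big).$$

### 4.2 Discussion on the biclique-based projection

In (7), a violation is measured on $\mathcal B_l$ and corrected on $\mathcal A_l$. This generally destroys the gradient structure, but the term $\Omega x-b$ compensates for the mismatch. Define $e(x)\ge0$ by
$$e(x)^2=(x-z)^\top\Omega(x-z)+\sum_l\operatorname{dist}(R_lx,\mathcal Z_l)^2,$$
which does not depend on the choice of $z\in\mathcal D$.

**Lemma 1.** For a biclique-wise set $\mathcal D$, the following hold.

a) $T_{\rm b}$ is distributed and firmly nonexpansive.

b) $\|T_{\rm b}(x)-z\|^2\le\|x-z\|^2-e(x)^2/(4\Lambda)$ for all $x$ and all $z\in\mathcal D$.

c) On every bounded set, $\operatorname{dist}(x,\mathcal D)\le\kappa e(x)$ for some constant $\kappa$.

d) $T_{\rm b}$ is a distributed approximate projection onto $\mathcal D$.

*Proof.* See Appendix A. $\square$

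Hence $T_{\rm b}$ can replace $T$ in the CPGD for $f(x)=\sum_if_i(x_i)$:
$$x(k+1)=T_{\rm b}^p\big(x(k)-\lambda_{k+1}\nabla f(x(k))\big).$$
By Lemma 1a–b, $T_{\rm b}^p$ is nonexpansive with fixed point set $\mathcal D$ for every $p\ge1$. The hybrid steepest descent theorem (Yamada et al., 2002, Theorem 2.15) therefore applies as it does to the CPGD. Suppose that $\nabla f$ is Lipschitz and strongly monotone, and that the positive step sizes satisfy $\lambda_k\to0$, $\sum\lambda_k=\infty$ and $\sum|\lambda_{k+1}-\lambda_k|<\infty$. Then $x(k)$ converges to the minimizer of $f$ over $\mathcal D$.

## 5. Characterization of the admissible constraints

The main result says that Definition 2 cannot be extended.

**Theorem 1.** Let $G$ be any graph, and let $\mathcal D\subset\mathbb R^{nd}$ be non-empty, closed and convex.

a) The following are equivalent.

1. $\mathcal D$ admits a distributed approximate projection.
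2. $\mathcal L$ is the kernel of a $G$-sparse positive semidefinite matrix, and every regular normal of $\mathcal D$ lies in $\mathcal U_{\mathcal A}\cap\mathcal U_{\mathcal B}$ for some biclique $(\mathcal A,\mathcal B)$.
3. $\mathcal D$ is biclique-wise.

b) The following are equivalent.

1. $\mathcal D$ admits a distributed approximate projection of gradient type.
2. $\mathcal L$ is the kernel of a $G$-sparse positive semidefinite matrix, and every regular normal of $\mathcal D$ lies in some $\mathcal U_{\mathcal C_l}$.
3. $\mathcal D$ is the intersection of a clique-wise set with a set $\{x:\Omega x=b\}$, where $\Omega$ is $G$-sparse and positive semidefinite.

*Proof.* See Appendix B. $\square$

Thus, whenever some discontinuous rule works, a firmly nonexpansive rule of the form (7) also works. Randomization does not enlarge the class either. If a random distributed mapping satisfies (P1) and (P2) in expectation, then its mean satisfies them by Jensen's inequality.

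The geometric rate in (P2) is an essential hypothesis. It cannot be weakened to convergence of the iterates.

**Proposition 1.** For $n=9$, $d=2$ and a suitable graph, there is a distributed firmly nonexpansive mapping whose fixed point set is non-empty and not biclique-wise.

*Proof.* See Appendix D. $\square$

We do not characterize such exceptional sets. The next section shows that they do not occur on chordal graphs.

## 6. Comparison with the clique-based projection

On a chordal graph, the clique-wise violations bound the step of every competitor.

**Theorem 2.** Let $G$ be chordal, and let $S$ be distributed and nonexpansive with $\mathcal D\subset\operatorname{Fix}(S)$. Then
$$\|x-S(x)\|\le8q\,\delta(x)\quad\text{for all }x.\tag{8}$$
In particular, if $\operatorname{Fix}(S)=\mathcal D$, then $\mathcal D$ is clique-wise. Moreover, at every $x$ where $\operatorname{dist}(S(x),\mathcal D)\le\rho\operatorname{dist}(x,\mathcal D)$ with $\rho<1$,
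$$\operatorname{dist}(T(x),\mathcal D)^2\le\Big(1-\frac{(1-\rho)^2}{64q^3}\Big)\operatorname{dist}(x,\mathcal D)^2.\tag{9}$$

*Proof.* See Appendix C.1. $\square$

The constants are independent of $d$ and $\mathcal D$. On the four-cycle no such bound exists, even for clique-wise sets. Take Example 1 with $m=2$, and give supplier 1 an additional scalar $u$, so that $d=3$. For $0<\theta\le1$, let
$$\mathcal D^\theta=\{(X,Y,u):X=Y,\ u=\theta Y_{22},\ \sigma(Y)\le0\}.$$
This polyhedron is clique-wise. Each scalar equation involves a single edge. Given the equations, the inequality can be written as $X_{11}+X_{12}+Y_{21}+u/\theta\le0$, which also involves a single edge.

**Theorem 3.** For every $0<\theta\le1$, the following hold.

a) A biclique-based projection satisfies $\operatorname{dist}(T_{\rm b}(x),\mathcal D^\theta)^2\le\frac{79}{80}\operatorname{dist}(x,\mathcal D^\theta)^2$ for all $x$.

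b) Let $x^0$ be the point at which all entries of $X$ and $Y$ equal $\varepsilon>0$ and all other coordinates vanish. Every distributed mapping $S$ of gradient type with property (P1) for $\mathcal D^\theta$ satisfies
$$\|x^0-S(x^0)\|\le22\,\theta\operatorname{dist}(x^0,\mathcal D^\theta).$$

*Proof.* See Appendix C.2. $\square$

Hence $T_{\rm b}$ halves the distance in 111 rounds, uniformly in $\theta$. The steps of a nonexpansive iteration never grow. Therefore every nonexpansive mapping covered by part b, including $T$, needs at least $1/(44\theta)$ rounds to halve the distance from $x^0$.

We can now say on which graphs the classes coincide.

**Corollary 1.**

a) For any $d\ge1$, every biclique-wise set is clique-wise if and only if $G$ is chordal.

b) For any $d\ge2$, every biclique-wise set admits a distributed approximate projection of gradient type if and only if $G$ has no induced four-cycle.

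*Proof.* A clique meets an induced cycle of length at least four in at most one edge.

a) If $G$ is chordal, apply Theorem 2 to $T_{\rm b}$. Otherwise, use Example 2.

b) Suppose that neither side of a biclique is a clique. Take a non-adjacent pair from each side. These four nodes are distinct and induce a four-cycle. So, without induced four-cycles, one side of every biclique is a clique, and condition a2 of Theorem 1 implies condition b2.

Conversely, place Example 1 with $m=2$ and $\mathcal Z=\{Y:\sigma(Y)\le0\}$ on an induced four-cycle. Every clique misses some matrix entry. By (1), the regular normal lies in no $\mathcal U_{\mathcal C_l}$. $\square$

## 7. Conclusion

We determined the convex constraints for which one round of state exchange can serve as a projection with a geometric rate. They are the biclique-wise constraints, and the mapping (7) handles all of them. On chordal graphs, the clique-based projection loses no constraints and at most a polynomial in speed. On the four-cycle, giving up the gradient structure gains both new constraints and an unbounded factor in speed. It remains open to describe the fixed point sets of all distributed nonexpansive mappings on non-chordal graphs when no rate is required.

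## Appendix A. Proof of Lemma 1

a) The $l$th term of (7) affects only agents $i\in\mathcal A_l$, and it depends only on $x_{\mathcal B_l}$. Since $\mathcal B_l\subset\mathcal N_i$, the mapping is distributed.

Write $T_{\rm b}=I-F/(2\Lambda)$. For $x,y\in\mathbb R^{nd}$, put $h=x-y$ and
$$w_l=(I-P_{\mathcal Z_l})(R_lx)-(I-P_{\mathcal Z_l})(R_ly),\qquad E=h^\top\Omega h+\sum_l\|w_l\|^2.$$
Firm nonexpansiveness of $I-P_{\mathcal Z_l}$ gives $w_l^\top R_lh\ge\|w_l\|^2$. By Young's inequality and (6),
$$h^\top(F(x)-F(y))\ge E+\sum_lw_l^\top(M_l-R_l)h\ge E/2.$$
The vector $F(x)-F(y)$ is the image of $(\Omega^{1/2}h,w_1,\dots,w_r)$ under the matrix $[\Omega^{1/2},M_1^\top,\dots,M_r^\top]$, whose squared norm is at most $\Lambda$. Thus $\|F(x)-F(y)\|^2\le\Lambda E$. It follows that
$$\|T_{\rm b}(x)-T_{\rm b}(y)\|^2\le\|h\|^2-\frac E{4\Lambda},\qquad\Big\|\frac{F(x)-F(y)}{2\Lambda}\Big\|^2\le\frac E{4\Lambda}.$$
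Adding these inequalities proves the claim.

b) For $y=z\in\mathcal D$, we have $F(z)=0$ and $E=e(x)^2$.

c) We use the usual relative interior argument for error bounds (cf. Bauschke et al., 1999). Translate so that $0\in\operatorname{ri}\mathcal D$. For some $\tau>0$, each $\mathcal Z_l\subset R_l\mathcal L$ contains the ball of radius $\tau$ about the origin of $R_l\mathcal L$.

The subspace $\{x:\Omega x=0,\ R_lx\in R_l\mathcal L\text{ for all }l\}$ contains $\mathcal L$, and its sufficiently small elements lie in $\mathcal D$. It therefore equals $\mathcal L$. Consequently, $y=P_{\mathcal L}x$ satisfies $\|x-y\|\le c\,e(x)$ and $\eta:=\max_l\operatorname{dist}(R_ly,\mathcal Z_l)\le c'e(x)$, with constants $c,c'$ independent of $x$. By convexity of each $\mathcal Z_l$, we have $\tau y/(\tau+\eta)\in\mathcal D$. Hence
$$\operatorname{dist}(x,\mathcal D)\le(c+c'\|x\|/\tau)\,e(x).$$

d) Part b gives (P1). Parts b and c with $z=P_{\mathcal D}(x)$ give (P2). $\square$

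## Appendix B. Proof of Theorem 1

### B.1 Supporting lemmas

In Lemmas 2–4, $S$ is a distributed approximate projection onto $\mathcal D$. Olshevsky and Tsitsiklis (2010) obtained lower bounds for smooth averaging rules by linearizing them. Our mapping need not be continuous, so we magnify it and take a weak limit instead.

**Lemma 2.** Let $\mathcal K$ be the tangent cone at $z\in\mathcal D$, and let $\mathcal K_0=\mathcal K\cap(-\mathcal K)$. There are $\rho<1$ and a measurable $F:\mathbb R^{nd}\to\mathbb R^{nd}$ with the following properties.

a) In the sense of distributions, $\partial F_i/\partial x_j=0$ for $j\notin\mathcal N_i$, and the directional derivative $\partial_vF$ vanishes for $v\in\mathcal K_0$.

b) For almost every $x$,
$$F(x)\perp\mathcal K_0,\qquad\|F(x)\|\le2\operatorname{dist}(x,\mathcal K),\qquad\operatorname{dist}(x-F(x),\mathcal K)\le\rho\operatorname{dist}(x,\mathcal K).$$

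*Proof.* Translate so that $z=0$, and take $\rho$ from (P2) for the unit ball. Define the compact convex sets
$$\Gamma(x)=\{y:\ \|y-v\|\le\|x-v\|\ \ \forall v\in\mathcal K,\ \ \operatorname{dist}(y,\mathcal K)\le\rho\operatorname{dist}(x,\mathcal K)\}.$$
In the Hilbert space $L^2(e^{-\|x\|}dx;\mathbb R^{nd})$, let $\mathcal F$ be the set of $F$ such that $\partial F_i/\partial x_j=0$ for $j\notin\mathcal N_i$ and $x-F(x)\in\Gamma(x)$ almost everywhere. Its elements satisfy $\|F(x)\|\le2\|x\|$. The set $\mathcal F$ is closed, convex and bounded, so it is weakly compact.

We show that $\mathcal F\ne\emptyset$. The mappings $S^k(x)=kS(x/k)$ are distributed and satisfy (P1) for the sets $k\mathcal D$. These sets increase to a dense subset of $\mathcal K$. For $k\ge\|x\|$, we also have
$$\operatorname{dist}(S^k(x),\mathcal K)\le\rho\operatorname{dist}(x,k\mathcal D).$$
Thus every cluster point of the bounded sequence $S^k(x)$ lies in $\Gamma(x)$, and $\operatorname{dist}(S^k(x),\Gamma(x))\to0$. By weak compactness and Mazur's lemma, suitable convex combinations of the tails $\{I-S^j:j\ge k\}$ converge in norm and almost everywhere. Since $\Gamma(x)$ is convex, the limit belongs to $\mathcal F$.

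For $v\in\mathcal K_0$, we have $\Gamma(x+v)=\Gamma(x)+v$. The translations $F\mapsto F(\cdot+v)$, $v\in\mathcal K_0$, are therefore commuting bounded linear operators that preserve $\mathcal F$. By the Markov–Kakutani theorem, they have a common fixed point $F\in\mathcal F$. This proves part a.

Finally, $x-F(x)\in\Gamma(x)$ implies $\|F(x)\|^2\le2F(x)^\top(x-v)$ for all $v\in\mathcal K$. Letting $v$ range over $\mathcal K_0$ gives the first claim of part b. Taking $v=P_{\mathcal K}(x)$ gives the second. The third is part of the definition of $\Gamma$. $\square$

The next proof combines Gaussian regression with minimax duality. This idea comes from team decision theory (Radner, 1962; Gattami et al., 2012).

**Lemma 3.** $\mathcal L$ is the kernel of a $G$-sparse positive semidefinite matrix.

*Proof.* Apply Lemma 2 at $z\in\operatorname{ri}\mathcal D$, where $\mathcal K=\mathcal K_0=\mathcal L$. With $P=I-P_{\mathcal L}$, we obtain $\|Px-F(x)\|\le\rho\|x\|$ almost everywhere. Let $\mathcal M$ be the space of $G$-sparse matrices $N$ such that $Nv=N^\top v=0$ for all $v\in\mathcal L$.

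Let $\zeta$ be a centered Gaussian vector with covariance $\Sigma\succ0$ and density $\varphi$. Set
$$N_\Sigma=\mathbb E[F(\zeta)\zeta^\top]\Sigma^{-1}=-\int F(x)\nabla\varphi(x)^\top dx.$$
This is the distributional Jacobian of $F$ tested against $\varphi$, so Lemma 2 gives $N_\Sigma\in\mathcal M$. The residual $F(\zeta)-N_\Sigma\zeta$ is orthogonal in mean square to every linear function of $\zeta$. Hence, with $J(N,\Sigma)=\operatorname{tr}((P-N)\Sigma(P-N)^\top)$,
$$J(N_\Sigma,\Sigma)\le\mathbb E\|P\zeta-F(\zeta)\|^2\le\rho^2\operatorname{tr}\Sigma.$$
Since $J(N,\Sigma)\le J(N,\Sigma+\eta I)$ for $\eta>0$, the bound $\inf_{N\in\mathcal M}J(N,\Sigma)\le\rho^2\operatorname{tr}\Sigma$ extends to all $\Sigma\succeq0$.

The function $J$ is continuous, convex in $N$ and linear in $\Sigma$. The set $\{\Sigma\succeq0:\operatorname{tr}\Sigma=1\}$ is compact and convex. Sion's minimax theorem gives
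$$\min_{N\in\mathcal M}\|P-N\|^2=\inf_N\max_\Sigma J(N,\Sigma)\le\rho^2.$$
For a minimizer $N$, put $\Omega=(N+N^\top)/2$. Then $\Omega\in\mathcal M$ and $\|P-\Omega\|\le\rho<1$. Thus $\Omega$ vanishes on $\mathcal L$ and is positive definite on $\mathcal L^\perp$. $\square$

Bicliques enter through the next lemma.

**Lemma 4.** Every regular normal $\nu$ lies in $\mathcal U_{\mathcal A}\cap\mathcal U_{\mathcal B}$ for some biclique $(\mathcal A,\mathcal B)$.

*Proof.* Apply Lemma 2 with $\mathcal K=\{v\in\mathcal L:\nu^\top v\le0\}$ and $\mathcal K_0=\mathcal L\cap\nu^\perp$. Put $g=\nu^\top F$. Both $F$ and $g$ have linear growth, so their Fourier transforms $\hat F$ and $\hat g$ exist as tempered distributions.

We first show that $\operatorname{supp}\hat g$ is not contained in $\nu^\perp$. Suppose that it is. A tempered distribution has finite order, say $m$. It annihilates test functions whose derivatives up to order $m$ vanish on its support (Hörmander, 1990, Theorem 2.3.3, after a cutoff). Therefore $(\nu^\top\xi)^{m+1}\hat g=0$, that is, $\partial_\nu^{m+1}g=0$.

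Let $\chi$ be a smooth probability density supported in the unit ball. Then $\bar g(s)=(g*\chi)(s\nu)$ is a polynomial in $s$. By Lemma 2b, $|\bar g(s)|\le2$ for $s\le0$, so $\bar g$ is constant. On the other hand, almost everywhere,
$$\nu^\top x-g(x)\le\operatorname{dist}(x-F(x),\mathcal K)\le\rho\|x\|.$$
This gives $\bar g(s)\ge(1-\rho)s-2$ for $s\ge0$, a contradiction.

We can thus choose $\xi\in\operatorname{supp}\hat g$ with $\nu^\top\xi\ne0$. Define
$$\mathcal B=\{j:\xi_j\ne0\},\qquad\mathcal A=\{i:\mathcal B\subset\mathcal N_i\}.$$
Since $\partial_vg=0$ for $v\in\mathcal K_0$, we have $\xi\perp\mathcal K_0$. Hence $P_{\mathcal L}\xi=(\nu^\top\xi)\nu$, and so $\nu\in\mathcal U_{\mathcal B}$.

Suppose that $\nu\notin\mathcal U_{\mathcal A}$, and take $v$ from (1). Then $v-\nu\in\mathcal K_0$, so
$$g=v^\top F=\sum_{i\notin\mathcal A}v_i^\top F_i.$$
By Lemma 2a, every point of $\operatorname{supp}\hat F_i$ is a vector supported on $\mathcal N_i$. For $i\notin\mathcal A$, the vector $\xi$ is not of this kind. Hence $\xi\notin\operatorname{supp}\hat g$, a contradiction. Therefore $\nu\in\mathcal U_{\mathcal A}$. In particular $\mathcal A\neq\emptyset$, and $(\mathcal A,\mathcal B)$ is a biclique. $\square$

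Part a of the last lemma is the decomposition of Sakurama et al. (2015). We include its short proof.

**Lemma 5.** Let $V$ be a $C^1$ function with a distributed gradient.

a) $V(x)=\sum_lV_l(x_{\mathcal C_l})$ for some $C^1$ functions $V_l$.

b) If $\{x:\nabla V(x)=0\}=\mathcal D$, then every regular normal lies in some $\mathcal U_{\mathcal C_l}$.

*Proof.* a) Let $Z_i$ act on functions by setting $x_i=0$. These operators commute, and
$$V=\sum_{\mathcal A\subset\mathcal N}\ \prod_{i\in\mathcal A}(1-Z_i)\prod_{i\notin\mathcal A}Z_i\,V.$$
The term indexed by $\mathcal A$ depends only on $x_{\mathcal A}$. Integrating $\nabla_iV$ shows that $(1-Z_i)V$ depends only on $x_{\mathcal N_i}$. Hence the term vanishes if $\mathcal A$ contains two non-adjacent nodes.

b) Suppose that a regular normal $\nu$ at $z$ lies in no $\mathcal U_{\mathcal C_l}$. By (1), choose $v^l\in\mathcal L$ with $v^l_{\mathcal C_l}=0$ and $\nu^\top v^l=1$. For $\mathcal J\subset\{1,\dots,q\}$, put
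$$x^{\mathcal J}=z+\varepsilon\Big(\nu-2\sum_{l\in\mathcal J}v^l\Big).$$
The $l$th term in part a is invariant under translation along $v^l$. Therefore $\sum_{\mathcal J}(-1)^{|\mathcal J|}\nabla V(x^{\mathcal J})=0$.

For $\mathcal J\ne\emptyset$, the vector $x^{\mathcal J}-z$ lies in the relative interior of the tangent cone. So $x^{\mathcal J}\in\mathcal D$ for small $\varepsilon>0$. It follows that $\nabla V(z+\varepsilon\nu)=0$, although $z+\varepsilon\nu\notin\mathcal D$. This is a contradiction. $\square$

### B.2 Proof

a) Lemmas 3 and 4 give $1\Rightarrow2$, and Lemma 1 gives $3\Rightarrow1$.

For $2\Rightarrow3$, take $\Omega$ with kernel $\mathcal L$, and choose $b$ so that $\operatorname{aff}\mathcal D=\{x:\Omega x=b\}$. For each biclique $(\mathcal A_l,\mathcal B_l)$ with $\mathcal U_{\mathcal A_l}\cap\mathcal U_{\mathcal B_l}\ne\{0\}$, choose a basis of this intersection. Each basis vector is the image under $P_{\mathcal L}$ of a vector supported on $\mathcal A_l$, and also of a vector supported on $\mathcal B_l$. Use these vectors as the rows of $M_l$ and $R_l$, respectively. Then (5) holds.

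Let $\mathcal D'$ be the right-hand side of (4) with $\mathcal Z_l=\operatorname{cl}(R_l\mathcal D)$. Clearly $\mathcal D\subset\mathcal D'\subset\operatorname{aff}\mathcal D$. If $\nu$ is a regular normal at $z$, then on $\operatorname{aff}\mathcal D$ the function $\nu^\top(x-z)$ is an affine function of some $R_lx$. It is non-positive on $\mathcal D$, and hence on $\mathcal D'$. These inequalities define $\mathcal D$ in its affine hull, so $\mathcal D'=\mathcal D$.

b) Lemmas 3 and 5 give $1\Rightarrow2$. The preceding construction, restricted to the bicliques $(\mathcal C_l,\mathcal C_l)$, gives $2\Rightarrow3$. For $3\Rightarrow1$, let $M_l=R_l$ select $x_{\mathcal C_l}$. Then $T_{\rm b}=I-\nabla(e^2)/(4\Lambda)$ is of gradient type. $\square$

## Appendix C. Proof of Theorems 2 and 3

### C.1 Proof of Theorem 2

Put $F=I-S$. Nonexpansiveness gives
$$\|F(\alpha)-F(\beta)\|^2\le2(F(\alpha)-F(\beta))^\top(\alpha-\beta).\tag{10}$$
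In particular, $F$ is 2-Lipschitz. Fix $x$ and $\eta>\delta(x)$. For each $l$, choose $a^l\in\mathcal D$ with $\|(x-a^l)_{\mathcal C_l}\|\le\eta$. We transform $a^1$ into $x$ in $q$ steps, each of which changes $F$ by at most $8\eta$.

Root a clique tree at $\mathcal C_1$, and number the cliques so that parents precede children. Let $\mathcal V_m$ be the set of agents all of whose maximal cliques lie in the subtree rooted at $\mathcal C_m$. Thus $\mathcal V_1=\mathcal N$. For $m\ge2$ with parent $\pi$, let $\mathcal S_m=\mathcal C_m\cap\mathcal C_\pi$. The subtree property has three consequences:

- The set $\mathcal V_m\cup\mathcal S_m$ contains $\mathcal C_m$ and all neighbors of $\mathcal V_m$.
- The set $\mathcal V_m$ is contained in $\mathcal V_\pi$ and is disjoint from $\mathcal C_1,\dots,\mathcal C_{m-1}$.
- The sets $\mathcal V_l$ and $\mathcal V_m$ are disjoint if neither clique is an ancestor of the other.

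Start from $y^0=a^1$. Obtain $y^m$ from $y^{m-1}$ by writing $x$ on $\mathcal V_m\cap\mathcal C_m$ and $a^m$ on $\mathcal V_m\setminus\mathcal C_m$. By the three facts, $y^m=x$ on $\mathcal C_1\cup\dots\cup\mathcal C_m$, so $y^q=x$. They also show that, for $m\ge2$, we have $y^{m-1}=a^\pi$ on $\mathcal V_m$.

Since $F(y^0)=0$ and $\|y^1-y^0\|\le\eta$, we have $\|F(y^1)\|\le2\eta$. For $m\ge2$, let $\alpha$ and $\beta$ equal $a^\pi$ and $a^m$, respectively, on $\mathcal V_m\cup\mathcal S_m$. Let both equal $y^{m-1}$ elsewhere. Then $\|y^{m-1}-\alpha\|\le\eta$ and $\|y^m-\beta\|\le\eta$.

For $i\in\mathcal V_m$, locality gives $F_i(\alpha)=F_i(a^\pi)=0$ and $F_i(\beta)=F_i(a^m)=0$. Hence only the blocks in $\mathcal S_m$ contribute to the right-hand side of (10), and
$$\|F(\alpha)-F(\beta)\|\le2\|(a^\pi-a^m)_{\mathcal S_m}\|\le4\eta.$$
Thus $\|F(y^m)-F(y^{m-1})\|\le8\eta$. Summing over $m$ and letting $\eta\downarrow\delta(x)$ proves (8).

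If $\operatorname{Fix}(S)=\mathcal D$, then (8) shows that $\delta(x)=0$ implies $x\in\mathcal D$, so $\mathcal D$ is clique-wise. Finally, (3) and (8) give $\delta(x)\ge(1-\rho)\operatorname{dist}(x,\mathcal D)/(8q)$. Inserting this in (2) with $z=P_{\mathcal D}(x)$ proves (9). $\square$

### C.2 Proof of Theorem 3

a) Take $b=0$ and
$$x^\top\Omega x=\|X-Y\|^2+(u-\theta Y_{22})^2,\quad Mx=\tfrac12\sigma(X),\quad Rx=\tfrac12\sigma(Y),\quad\mathcal Z=(-\infty,0].$$
The Cauchy–Schwarz inequality gives (6). Since $\|\Omega\|\le4$ and $\|M\|=1$, we may take $\Lambda=5$.

Let $t=\max\{\sigma(Y)/2,0\}$, and obtain $Z$ by subtracting $t/2$ from every entry of $Y$. Then $(Z,Z,\theta Z_{22})\in\mathcal D^\theta$, so
$$\operatorname{dist}(x,\mathcal D^\theta)^2\le(\|X-Y\|+t)^2+t^2+(|u-\theta Y_{22}|+t/2)^2\le4e(x)^2.$$
Lemma 1b now gives the factor $1-1/80$.

b) Write $S=I-\nabla V$. For $\mathcal J\subset\{1,2\}^2$, let $Z^{\mathcal J}$ have the entries $-3\varepsilon$ on $\mathcal J$ and $\varepsilon$ elsewhere. Put $x^{\mathcal J}=(Z^{\mathcal J},Z^{\mathcal J},0)$, so that $x^\emptyset=x^0$. Each edge misses one matrix entry, so Lemma 5a gives
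$$\sum_{\mathcal J}(-1)^{|\mathcal J|}\nabla V(x^{\mathcal J})=0.$$
For $\mathcal J\ne\emptyset$, we have $\sigma(Z^{\mathcal J})\le0$, and hence $\operatorname{dist}(x^{\mathcal J},\mathcal D^\theta)\le\theta|Z^{\mathcal J}_{22}|$. Eight of these fifteen matrices have $|Z^{\mathcal J}_{22}|=3\varepsilon$, and seven have $|Z^{\mathcal J}_{22}|=\varepsilon$. The first inequality in (3) yields $\|\nabla V(x^0)\|\le62\theta\varepsilon$. The claim follows because $\operatorname{dist}(x^0,\mathcal D^\theta)=\sqrt8\,\varepsilon$ and $62/\sqrt8<22$. $\square$

## Appendix D. Proof of Proposition 1

### D.1 The constraint set

Agents $1,\dots,6$ form a cycle and hold scalars $u_i$. Let $c(i)\in\{1,2,3\}$ be congruent to $i$ modulo 3. For each two-element set $\mathcal I\subset\{1,2,3\}$, add a *hub* with state $p_{\mathcal I}\in\mathbb R^{\mathcal I}$. It is adjacent exactly to the four agents $i$ with $c(i)\in\mathcal I$. Let
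$$\mathcal D=\{x:\ \text{there is }y\in\mathbb R^3\text{ with }\|y\|\le1,\ u_i=y_{c(i)}\ \forall i,\ p_{\mathcal I}=y_{\mathcal I}\ \forall\mathcal I\}.$$

One regular normal $\nu$ acts on $\mathcal L$ as a positive multiple of $y_1+y_2+y_3$. If $\nu\in\mathcal U_{\mathcal A}\cap\mathcal U_{\mathcal B}$ for a biclique, then by (1) each side holds copies of all three variables. A hub and its neighbors hold only two of them, so neither side contains a hub. Both sides would then contain at least three agents of the six-cycle, which is impossible. By Theorem 1, $\mathcal D$ is not biclique-wise.

### D.2 The mapping

The idea is to make any disagreement between $u_k$ and $u_{k+3}$ create curvature in all three variables. Below, $C$ denotes constants that do not depend on $x$, $h$ or $\varepsilon$.

Let $s(t)=\min\{1,\max\{t-1,0\}\}$. Define $\phi$ by $\phi''=s^3$ and $\phi=0$ on $[0,1]$. Put $\Phi(y)=\phi(\|y\|)$ on $\mathbb R^2$ or $\mathbb R^3$. The Hessian $H(y)$ of $\Phi$ has the eigenvalues $\phi''(t)$ and $\phi'(t)/t$, where $t=\|y\|$. Its derivative has norm at most $Cs(t)^2$ almost everywhere. Consequently, with $s=s(\|y\|)$,
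$$\frac{s^4}8I\preceq H(y)\preceq s^3I,\qquad\|H(y')-H(y)\|\le C\Delta(s+\Delta)^2\tag{11}$$
whenever $\min\{1,\|y'-y\|\}\le\Delta\le1$.

Let $\mu(w)=w^2/(1+w^2)$. Let $\chi$ be smooth and compactly supported on $\mathbb R^2$, with $\chi(p)=\|p\|^2$ for $\|p\|\le2$. For a sufficiently small fixed $\eta>0$, the function
$$\psi(w,p)=w^2+\Phi(p)+\eta\mu(w)\chi(p)$$
has a bounded Hessian that satisfies
$$\nabla^2\psi(w,p)\succeq\operatorname{diag}(1,\eta\mu(w)I).\tag{12}$$
For $\|p\|\ge2$, this follows from $H(p)\succeq I/8$. For $\|p\|\le2$, use $|\mu''|\le2$ and $(\mu')^2\le4\mu$. They show that the second derivative in a direction $(a,a')$ is at least $(2-72\eta)a^2+\eta\mu\|a'\|^2$.

For each edge between an agent $i$ and a hub $\mathcal I$, put $w_{i\mathcal I}(x)=u_i-p_{\mathcal I,c(i)}$. With sums over these edges, let
$$W(x)=\sum\psi(w_{i\mathcal I}(x),p_{\mathcal I}),\qquad\omega(h)^2=\sum w_{i\mathcal I}(h)^2.$$
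Agents 1, 2 and 3 observe, respectively,
$$Y_1x=(u_1,u_2,u_6),\qquad Y_2x=(u_1,u_2,u_3),\qquad Y_3x=(u_4,u_2,u_3).$$
For $0<\varepsilon\le1$, define
$$g_k(x)=\partial_k\Phi(Y_kx),\qquad F(x)=\nabla W(x)+\varepsilon Y_2^\top g(x).$$
The mapping $F$ is distributed, is of class $C^1$, and vanishes on $\mathcal D$.

Fix $x$ and a direction $h$. Put $v=Y_2h$, $H=H(Y_2x)$, $s=s(\|Y_2x\|)$ and
$$Q=h^\top\nabla^2W(x)h,\qquad\Delta=\min\{1,\max_{k\le3}|u_k-u_{k+3}|\}.$$
Take $k$ attaining the maximum. Each of the two hubs that hold $y_k$ has an edge with $|w_{i\mathcal I}(x)|\ge\Delta/2$, and on that edge $\mu\ge\Delta^2/5$. Together, these hubs hold all three variables. Copies of one variable in $h$ differ by at most $2\omega(h)$. Hence (12) gives
$$\omega(h)^2+\Delta^2\|v\|^2\le CQ.\tag{13}$$

Write $g'(x)h=Hv+\zeta$. The entry $\zeta_k$ is the $k$th entry of
$$(H(Y_kx)-H)v+H(Y_kx)(Y_k-Y_2)h.$$
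By (11) and (13),
$$\|\zeta\|\le C(s+\Delta)^2\big(\Delta\|v\|+\omega(h)\big)\le C(s^2+\Delta)\sqrt Q.$$
Young's inequality, (11) and (13) then give $\|v\|\|\zeta\|\le\frac12v^\top Hv+CQ$. So, for a sufficiently small fixed $\varepsilon$,
$$h^\top F'(x)h\ge\tfrac12\big(Q+\varepsilon v^\top Hv\big).\tag{14}$$

The matrices $\nabla^2W$ and $H$ are positive semidefinite and uniformly bounded. Therefore $\|F'(x)h\|^2\le C(Q+v^\top Hv)$. By (14), there is $\Lambda>0$ such that $\|F'(x)h\|^2\le\Lambda h^\top F'(x)h$ for all $x$ and $h$. Thus the Jacobian of $I-2F/\Lambda$ has norm at most one, and $S=I-F/\Lambda$ is firmly nonexpansive.

Finally, suppose that $F(x)=0$. Integrate (14) with $h=x$ along the segment from $0$ to $x$. The left-hand side integrates to zero, so both terms on the right vanish along the segment. By (13), $\omega(x)=0$. By (11), $\|Y_2x\|\le1$. Hence $x\in\mathcal D$, and $\operatorname{Fix}(S)=\mathcal D$. $\square$
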